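# Colorings Are Optimal Refutations of Planted Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

A refutation algorithm for the planted clique problem certifies that a graph has clique number at most $k$. For $k\ll\sqrt n$, efficient refutation is believed to fail on almost all $n$-vertex graphs. In this paper, we ask on how many graphs it can still succeed. Checking one fixed $k$-coloring succeeds on a $2^{-(1+o(1))n^2/2k}$ fraction of all graphs. We prove that this check has the optimal exponent, at every constant edge density and even among nondeterministic algorithms, *if and only if* dense random graphs have no short certificates that their clique number is polynomially smaller than $\sqrt n$. Moreover, almost every graph accepted by an optimal algorithm is then almost $k$-colorable. Thus, the Erdős–Kleitman–Rothschild theorem, which fails beyond $k\approx 2\log_2 n$, survives nearly up to $\sqrt n$ for graphs that are *provably* clique-free. For the Lovász theta function, we obtain the same exponent unconditionally for all $k=o(\sqrt n)$. Under the same conjecture on certificates, we also determine the logarithm of the number of two-source extractors that can be certified below entropy rate $1/2$.

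## 1 Introduction

Let $\mathcal G(n,p)$ be the Erdős–Rényi random graph, and let $\mathcal G(n,p,k)$ be the same graph with a clique added on $k$ random vertices. The planted clique problem [Jer92; Kuč95] asks to detect or recover this clique. Both tasks are easy for $k=\Omega(\sqrt n)$ [AKS98] and are conjectured to be hard for polynomially smaller $k$. We work with non-uniform algorithms throughout.

**Conjecture 1.1** (The Planted Clique Conjecture). *For every constant $\alpha\in(0,1/2)$, every family of randomized polynomial-size circuits and all large $n$, there is $k\ge n^{1/2-\alpha}$ for which the family fails to distinguish $\mathcal G(n,1/2,k)$ from $\mathcal G(n,1/2)$ with advantage $1/3$.*

A third task is *refutation*: to certify, without ever being wrong, that the clique number $\omega(G)$ is small. Call a family of graphs $\mathcal A=\{\mathcal A_n\}$ *certifiable* if it is accepted by nondeterministic circuits of polynomial size. For a positive integer $k=k(n)$, a *$k$-refutation* is a certifiable family such that $\omega(G)\le k$ for all $G\in\mathcal A_n$. Its *success probability at density $p$* is $\mu_p(\mathcal A_n)$, where $\mu_p$ is the law of $\mathcal G(n,p)$. Randomized refutation algorithms are covered, since one can amplify them and fix their coins.

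**Conjecture 1.2** (The Co-Nondeterministic Planted Clique Conjecture, $\mathsf{coPC}(p)$). *For every constant $\alpha\in(0,1/2)$, every $\lfloor n^{1/2-\alpha}\rfloor$-refutation satisfies $\mu_p(\mathcal A_n)\le 1/2$ for all large $n$.*

Whether such certificates exist is a familiar problem in proof complexity (see [MPW15]). Lower bounds for semidefinite hierarchies [FK03; BHKKMP19] support the conjecture. It is not known to follow from Conjecture 1.1.

Hirahara and Shimizu [HS24] studied the best success probability for each task. Under the planted clique conjecture, they showed that the detection advantage for binomially distributed clique sizes is $k^2/n$ up to a factor $n^{o(1)}$. Nagda and Raghavendra [NR25] later found the leading constant. For recovery, [HS24] showed that the success probability is negligible, while guessing achieves $n^{-O(\log n)}$. For refutation, they amplified success probability $n^{-c}$ to $1-\exp(-n^\gamma)$, so this probability is negligible as well. In this case, however, no algorithm comes anywhere near their bound. This leads to our question:

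*What is the optimal success probability of refuting a clique of size $k\ll\sqrt n$?*

There is a trivial candidate. Write $M:=\binom n2$. Split the vertices into $k$ fixed parts of nearly equal size, and accept if every part is independent. At most $M/k$ pairs lie inside the parts, so this succeeds at density $q$ with probability at least $(1-q)^{M/k}$. For $k=n^{0.49}$, the probability is $\exp(-\Theta(n^{1.51}))$, whereas a spectral algorithm succeeds with probability $1-o(1)$ for $k=n^{0.51}$. One might expect some algorithm to interpolate between the two.

### 1.1 Our Results

We show that none does. Below, $\alpha\in(0,1/2)$ ranges over constants and $k$ over functions with $k\le n^{1/2-\alpha}$, unless stated otherwise.

**Theorem 1.3.** *The following (Items 1 to 3) are equivalent.*

1. *$\mathsf{coPC}(p)$ holds for every constant $p\in(0,1)$.*
2. (The optimal success probability) *For every constant $q\in(0,1)$, every $k$-refutation satisfies*
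$$\mu_q(\mathcal A_n)\le(1-q)^{(1-o(1))M/k}.$$

Hence, improving the exponent of the trivial algorithm by one percent would give short certificates for most graphs of some constant density.

Nondeterminism is inherent in the question. Suppose that half of all $n$-vertex graphs had $\ell$-bit certificates of $\omega\le k$. On $2n$ vertices, a deterministic algorithm could read certificates for the two halves off the edges between them. This $2k$-refutation succeeds with probability at least $2^{-2\ell-2}$, which beats coloring if $\ell=o(n^2/k)$.

For $q=1/2$, Item 2 says that $|\mathcal A_n|\le 2^{(1-1/k+o(1/k))M}$. Erdős, Kleitman, and Rothschild [EKR76] proved this formula for the family of *all* graphs with $\omega\le k$ when $k$ is constant, and Kolaitis, Prömel, and Rothschild [KPR87] showed that almost all of these graphs are $k$-colorable. Mousset, Nenadov, and Steger [MNS14] extended the count to growing $k$, and Balogh and Samotij [BS20] obtained both statements for $k\le\log n/(121\log\log n)$. Both are false for $k>(2+o(1))\log_2n$, where almost every graph has $\omega\le k$. For certifiable families, the count persists far beyond this point, and so does an approximate form of the structure.

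Call a graph *$\delta$-close* if some $k$-coloring has at most $\delta n^2/k$ monochromatic edges, and *$\delta$-far* otherwise.

3. (The structure of optimal refutations) *For all constants $q\in(0,1)$ and $\delta>0$, there is $\varepsilon>0$ such that every $k$-refutation satisfies, for all large $n$,*
$$\mu_q(\{G\in\mathcal A_n: G\text{ is }\delta\text{-far}\})\le(1-q)^{(1+\varepsilon)M/k}.$$

In particular, take any sound proof system that accepts $k$-colorings as proofs, and any polynomial bound on the proof length that accommodates them. Almost every graph with such a proof of $\omega\le k$ is then $o(1)$-close.

Weaker exponents follow from the conjecture at a single density.

**Theorem 1.4.**

1. *$\mathsf{coPC}(1/2)$ holds if and only if every $k$-refutation satisfies $\mu_{1/2}(\mathcal A_n)\le\exp(-(1-o(1))M/2k^2)$.*
2. *If $\mathsf{coPC}(p)$ holds for one constant $p<1/2$, then every $k$-refutation satisfies $\mu_{1/2}(\mathcal A_n)\le\exp(-\Omega(n^2/k))$.*

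We do not know whether $\mathsf{coPC}(1/2)$ alone gives the order $n^2/k$.

#### An Unconditional Result

The *vector chromatic number* $\chi_v(G)$ is the least $k$ for which there are unit vectors $a_v$ with $\langle a_u,a_v\rangle\le-1/(k-1)$ on every edge. It satisfies $\omega(G)\le\chi_v(G)\le\vartheta(\overline G)\le\chi(G)$, where $\vartheta$ is the Lovász theta function [KMS98]. For these standard certificates, no conjecture is needed.

**Theorem 1.5.** *Fix $q\in(0,1)$, let $G\sim\mathcal G(n,q)$, and let $k\ge2$ be an integer. If $k=o(\sqrt n)$, then both $\Pr[\chi_v(G)\le k]$ and $\Pr[\vartheta(\overline G)\le k]$ equal $(1-q)^{(1+o(1))M/k}$. For some $c=c(q)>0$, both equal $\exp(-\Theta(n^2/k))$ whenever $k\le c\sqrt n$.*

At $k=c\sqrt n$, Coja-Oghlan [CO05] proved the upper bound $\exp(-n)$. The true order is thus $\exp(-\Theta(n^{3/2}))$. See [PX26] for recent work on the typical value of $\vartheta$.

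#### Destroying Cliques

Conjecture 1.1 suffices for a constructive variant. Deleting the monochromatic edges of a random $k$-coloring guarantees $\omega\le k$ at the expected cost of a $1/k$ fraction of the edges. This is optimal for efficient algorithms, although for $k\ge3\log_2n$ a random graph typically needs no deletions at all.

**Theorem 1.6.** *Assume Conjecture 1.1. If a randomized polynomial-time algorithm always outputs a spanning subgraph of its input with clique number at most $k$, then on $\mathcal G(n,1/2)$ it deletes at least $(1-o(1))M/2k$ edges in expectation.*

### 1.2 Certifiable Two-Source Extractors

A matrix $f\in\{0,1\}^{n\times n}$ is a *$(K,\varepsilon)$-extractor* if the fraction of ones in every $K\times K$ submatrix lies in $[1/2-\varepsilon,1/2+\varepsilon]$. When $K\gg\sqrt n/\varepsilon$, that is, above entropy rate $1/2$, the spectral norm certifies this for almost every matrix. Below rate $1/2$, the known proofs [Bou05; CZ19] apply to very special matrices. We show that this is unavoidable. Let $h$ be the binary entropy in bits.

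**Theorem 1.7.** *Fix $\varepsilon\in(0,1/2)$, let $K\le n^{1/2-\alpha}$, and let $\mathcal F$ be a certifiable family of $(K,\varepsilon)$-extractors.*

1. *Under $\mathsf{coPC}(1/2)$, we have $|\mathcal F_n|\le2^{(h(\varepsilon)+o(1))n^2}$.*
2. *If $\mathsf{coPC}(p)$ holds for all constants $p$, then $|\mathcal F_n|\le2^{(2\varepsilon+o(1))n^2}$. This bound is attained whenever $K/\log n\to\infty$.*

This is a barrier in the spirit of natural proofs [RR97; Rud97], with a very weak largeness condition. For small $\varepsilon$, it already rules out arguments that apply to $2^{0.01n^2}$ of the $2^{n^2}$ matrices.

## 2 Proof Overview

Suppose that a $k$-refutation succeeds at density $1/2$ with probability $2^{-(1-\varepsilon)M/k}$. We construct certificates for almost all graphs by composing two reductions.

### 2.1 Deletion Reduction

A random graph essentially never belongs to $\mathcal A_n$, but a sparser random graph is nearly *contained* in a member of $\mathcal A_n$. Sample a uniform $X\in\mathcal A_n$ one pair at a time, and use the same random numbers to sample $G\sim\mathcal G(n,p)$ for a small constant $p$. An edge of $G$ can be missing from $X$ only if its conditional probability is below $p$, and each such step costs almost one bit of entropy. So $X$ misses at most about a $(1-\varepsilon)/k$ fraction of the edges of $G$.

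A prover can exhibit $X$ together with its certificate. By Turán's theorem, $X$ must miss at least a $(1-o(1))/k$ fraction of the edges of any clique of size $\gg k$.

The sequential coupling is due to Marton [Mar86], and one-sided comparisons between different densities appear in Talagrand [Tal95]. Kozma and Samotij [KS23] give a related entropic treatment of lower tails for subgraphs of fixed size.

### 2.2 Shrinking Reduction

The two fractions are not yet in conflict, because the missing edges might concentrate on the clique. To spread them out, we use the shrinking reduction of [HS24]. Given a graph on $N\gg n$ vertices, the prover supplies $X$ for many random $n$-vertex induced subgraphs. The verifier checks that *every* edge is deleted at the average rate. No graph with a large clique passes this test.

It remains to show that a random graph passes. The rate is only about $1/k$, so we need concentration with small *relative* error. The inequality used in [HS24] would require $N/n\gg k$, which restricts us to $k\ll n^{1/3}$. We show that $N=n^{1+\gamma}$ suffices for any $\gamma>0$. Following Nagda and Raghavendra [NR25], we split a function into low- and high-degree parts. We then use hypercontractivity to bound the low-degree part in terms of the mean.

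For Item 3, the verifier also checks triples of vertices. The near-equality case of Turán's theorem forces the deleted edges inside a large clique to form many triangles. The same must then hold for a typical $X$, and from this we recover a coloring.

### 2.3 Organization

Section 3 collects standard facts, and Section 4 proves the concentration inequality. Section 5 presents the two reductions, and Section 6 proves the structural result. Sections 7 and 8 prove Theorems 1.5 and 1.7. Section 9 derives the remaining theorems.

## 3 Preliminaries

Logarithms are natural unless a base is shown. We write $x_+=\max\{x,0\}$ and $(n)_s=n(n-1)\cdots(n-s+1)$. A graph on $[n]$ is identified with its edge set. An *$s$-tuple* is a sequence of $s$ distinct vertices. For a graph $\Gamma$ on $[N]$ and an injection $\iota:[n]\to[N]$, let $\Gamma_\iota=\{ab:\iota(a)\iota(b)\in\Gamma\}$.

Let $\mathrm{KL}(x\|q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. This function is decreasing in $x$ on $[0,q]$, and it is at least $2(x-q)^2$ by Pinsker's inequality.

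**Fact 3.1** (Turán). *A $K$-vertex graph with $\omega\le k$ has at least $K^2/2k-K/2$ non-edges. In particular, at least a $1/k-1/K$ fraction of its pairs are non-edges.*

**Fact 3.2** (Hypercontractivity; [OD14, Chapter 10]). *For all $p\in(0,1)$, $d\in\mathbb N$ and $r\ge2$, there is $C$ such that every polynomial $g$ of degree at most $d$ in independent $\mathrm{Ber}(p)$ variables satisfies $\|g\|_r\le C\|g\|_2$.*

**Fact 3.3** (see [Ver18, Section 4.4]). *If $A$ is the adjacency matrix of $\mathcal G(n,p)$ and $J$ is the all-ones matrix, then $\mathbb E\|A-pJ\|=O(\sqrt n)$ in the spectral norm.*

## 4 Concentration of Rooted Shrinking

**Theorem 4.1.** *Fix $p,\gamma\in(0,1)$ and $s\le3$, and let $N=\lceil n^{1+\gamma}\rceil$. Let $g$ be a $[0,1]$-valued function of graphs on $[n]$, and let $\nu$ be its mean under $\mathcal G(n,p)$ conditioned on $[s]$ being a clique. For an $s$-tuple $u$ in $[N]$, define*
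$$f_u(\Gamma)=\mathbb E_\iota\big[g(\Gamma_\iota)\mid\iota(i)=u_i\text{ for all }i\le s\big],$$
*where $\iota$ is a uniform injection. With probability $1-O(n^{-2})$ over $\Gamma\sim\mathcal G(N,p)$, every $s$-tuple $u$ that forms a clique in $\Gamma$ satisfies*
$$|f_u(\Gamma)-\nu|\le n^{-\gamma/4}\nu+n^{-2}.$$

*Proof.* There are $O(n^6)$ tuples, so it suffices to bound the failure probability for one tuple by $O(n^{-8})$. By symmetry, take $u=(1,\dots,s)$, and condition on $[s]$ being a clique.

Expand $g=\sum_S\hat g(S)\chi_S$ in the orthonormal $p$-biased Fourier basis, where $S$ ranges over sets of pairs not contained in $[s]$. Then $f_u=Tg$ for the linear operator defined by $T\chi_S=\mathbb E_\iota\chi_{\iota(S)}$, where $\iota$ is a uniform injection fixing $[s]$ pointwise. Let $v(S)$ be the number of vertices outside $[s]$ that $S$ touches.

Group the sets $S$ into classes under relabeling of the vertices outside $[s]$. Consider a class $O_n$ on $[n]$ with $v(S)=v$, and the corresponding class $O_N$ on $[N]$. For every $S\in O_n$, we have $T\chi_S=|O_N|^{-1}\sum_{S'\in O_N}\chi_{S'}$. Moreover,
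$$\frac{|O_n|}{|O_N|}=\frac{(n-s)_v}{(N-s)_v}\le n^{-\gamma v}.$$
By Cauchy–Schwarz,
$$\Big\|T\sum_{S\in O_n}\hat g(S)\chi_S\Big\|_2^2=\frac{\big(\sum_{S\in O_n}\hat g(S)\big)^2}{|O_N|}\le n^{-\gamma v}\sum_{S\in O_n}\hat g(S)^2.\tag{1}$$
Different classes have orthogonal images under $T$.

Let $r=\lceil40/\gamma\rceil$, and write $g=\nu+g_{\rm lo}+g_{\rm hi}$. Here $g_{\rm lo}$ collects the terms with $1\le v(S)\le r$, and $g_{\rm hi}$ those with $v(S)>r$. By (1), $\|Tg_{\rm hi}\|_2^2\le n^{-40}$, so Chebyshev's inequality gives
$$\Pr\big[|Tg_{\rm hi}|>n^{-2}/2\big]\le4n^{-36}.$$

Both $g_{\rm lo}$ and $Tg_{\rm lo}$ have degree at most $\binom{r+s}2$. Let $C$ be the corresponding constant from Fact 3.2, and let $\bar\nu=\max\{\nu,n^{-2}\}$. By Hölder's inequality and $0\le g\le1$,
$$\|g_{\rm lo}\|_2^2=\mathbb E[g\,g_{\rm lo}]\le\nu^{1-1/r}\|g_{\rm lo}\|_r\le Cn^{2/r}\bar\nu\,\|g_{\rm lo}\|_2.$$
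Combining this with Fact 3.2 and (1), we get
$$\|Tg_{\rm lo}\|_r\le Cn^{-\gamma/2}\|g_{\rm lo}\|_2\le C^2n^{2/r-\gamma/2}\bar\nu.$$
Markov's inequality for the $r$-th moment yields
$$\Pr\big[|Tg_{\rm lo}|>n^{-\gamma/4}\bar\nu\big]\le C^{2r}n^{2-\gamma r/4}=O(n^{-8}).$$
Finally, $n^{-\gamma/4}\bar\nu+n^{-2}/2\le n^{-\gamma/4}\nu+n^{-2}$ for large $n$. □

## 5 Hardness Amplification

### 5.1 Deletion Reduction

Fix an order on the $M$ pairs. For a random graph $X$ on $[n]$, let $x_e$ be the conditional probability that $e\in X$ given the status of all earlier pairs. Define
$$\eta_p(X)=\frac1M\sum_e\mathbb E\big[(1-x_e/p)_+\big].$$

**Lemma 5.1.** *Every random graph $X$ can be coupled with $G\sim\mathcal G(n,p)$ so that the following hold.*

1. *$\mathbb E|G\setminus X|=\eta_p(X)\,pM$.*
2. *Given $X$, the events $e\in G\setminus X$ are independent. Their probabilities are $pw_e$, where $w_e=w_e(X)\in[0,1]$ and $w_e=0$ for $e\in X$.*

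*Proof.* Take independent uniform $U_e\in[0,1]$. Going through the pairs in order, put $e$ in $X$ if $U_e<x_e$, and in $G$ if $U_e<p$. Both marginals are correct, and $\Pr[e\in G\setminus X]=\mathbb E(p-x_e)_+$. This proves Item 1.

Conditioning on the value of $X$ fixes every $x_e$ and restricts each $U_e$ to $[0,x_e)$ or $[x_e,1]$. The $U_e$ therefore remain independent. For $e\notin X$, the conditional probability of $e\in G$ is $(p-x_e)_+/(1-x_e)\le p$. □

**Lemma 5.2.** *Let $X$ be $\mathcal G(n,q)$ conditioned on a nonempty set $\mathcal S$.*

1. *If $p<q$, then $\mu_q(\mathcal S)\le\exp(-\mathrm{KL}(p\|q)\,\eta_p(X)M)$.*
2. *If $q=1/2$, then $\mu_q(\mathcal S)\le\exp(-\eta_{1/2}(X)^2M/2)$.*

*Proof.* The KL divergence of $X$ from $\mu_q$ is $\log(1/\mu_q(\mathcal S))$. By the chain rule, it also equals $\sum_e\mathbb E\,\mathrm{KL}(x_e\|q)$. For $p<q$, monotonicity gives $\mathrm{KL}(x\|q)\ge\mathrm{KL}(p\|q)(1-x/p)_+$, which proves Item 1. Item 2 follows from $\mathrm{KL}(x\|1/2)\ge\frac12(1-2x)_+^2$ and Jensen's inequality. □

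### 5.2 Shrinking Reduction

A *marked graph* is a graph $X$ together with a vertex set $B$. The *type* of an $s$-tuple $a$ records which pairs $a_ia_j$ belong to $X$ and which $a_i$ belong to $B$.

Suppose that $(X,B)$ is jointly distributed with $G\sim\mathcal G(n,p)$. For a type $\tau$ of $s$-tuples, let
$$\pi(\tau)=\Pr[a\text{ has type }\tau\text{ in }(X,B)\mid a\text{ forms a clique in }G],$$
where $a$ is an independent uniform $s$-tuple. The next theorem says that these statistics behave as if they had been collected from large cliques of $G$, although $G$ typically has none.

**Theorem 5.3.** *Assume $\mathsf{coPC}(p)$. Let $\mathcal A$ be certifiable, and let $3\le K\le n^{1/2-\alpha}$. For infinitely many $n$, let $(G,X,B)$ be as above, with $X\in\mathcal A_n$ always. Then, for all large such $n$, there is a random marked graph $(Y,B^*)$ with the following properties.*

1. *$Y$ is a $K$-vertex induced subgraph of a member of $\mathcal A_n$.*
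2. *For $s\le3$, a uniform $s$-tuple in $(Y,B^*)$ has each type $\tau$ with probability at most $(1+o(1))\pi(\tau)+O(n^{-2})$.*

*If $p=1/2$, $B=\emptyset$, and a randomized polynomial-size circuit computes $X$ and its certificate from $G$, then Conjecture 1.1 can replace $\mathsf{coPC}(p)$.*

*Proof.* Set
$$\gamma=\alpha/2,\qquad N=\lceil n^{1+\gamma}\rceil,\qquad L=\lceil N^{1/2-\alpha/4}\rceil,\qquad\lambda=Ln/N,\qquad\rho_s=(n)_s/(N)_s.$$
Then $\lambda\ge(1-o(1))n^{1/2-\alpha/2-\alpha^2/8}$, so $\lambda/K\to\infty$.

**Step 1. The verifier.** A certificate for a graph $\Gamma$ on $[N]$ is a list of $N^{11}$ entries. The $j$-th entry consists of an injection $\iota_j:[n]\to[N]$, a marked graph $(X_j,B_j)$, and a certificate that $X_j\in\mathcal A_n$.

Let $F(u,\tau)$ be the fraction of indices $j$ such that the image of $\iota_j$ contains $u$ and $\iota_j^{-1}(u)$ has type $\tau$ in $(X_j,B_j)$. The verifier checks the certificates of all $X_j$. It also checks that
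$$|F(u,\tau)/\rho_s-\pi(\tau)|\le n^{-\gamma/4}\pi(\tau)+2n^{-2}\tag{2}$$
for all $s\le3$, all $s$-tuples $u$ that form a clique in $\Gamma$, and all types $\tau$. With the thresholds hardwired, this is a circuit of polynomial size.

**Step 2. Random graphs are accepted.** Given $\Gamma$, generate the entries independently. Choose $\iota_j$ uniformly, and draw $(X_j,B_j)$ from the law of $(X,B)$ given $G=\Gamma_{\iota_j}$. For a type $\tau$, define
$$g(G')=\mathbb E_\sigma\Pr\big[(\sigma(1),\dots,\sigma(s))\text{ has type }\tau\text{ in }(X,B)\mid G=\sigma(G')\big],$$
where $\sigma$ is a uniform permutation of $[n]$. The mean of $g$, conditioned on $[s]$ being a clique, is $\pi(\tau)$.

The image of $\iota_j$ contains $u$ with probability $\rho_s$. Conditioned on this event, $\iota_j$ is distributed as $\iota\circ\sigma^{-1}$, where $\iota$ is uniform subject to $\iota(i)=u_i$. In that representation, $\Gamma_{\iota_j}=\sigma(\Gamma_\iota)$ and $\iota_j^{-1}(u_i)=\sigma(i)$. Hence
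$$\mathbb E[F(u,\tau)\mid\Gamma]=\rho_sf_u(\Gamma),$$
with $f_u$ as in Theorem 4.1.

By Hoeffding's inequality, $F(u,\tau)$ deviates from this mean by more than $\rho_sn^{-2}\ge N^{-5}$ with probability at most $2e^{-2N}$. Theorem 4.1 and a union bound now show that the verifier accepts $\Gamma\sim\mathcal G(N,p)$ and this list with probability $1-o(1)$.

**Step 3. Some accepted graph has an $L$-clique.** Suppose that this failed for infinitely many $n$. The graphs accepted at those lengths would form an $\lfloor N^{1/2-\alpha/4}\rfloor$-refutation that violates $\mathsf{coPC}(p)$.

Under the alternative hypothesis, the list in Step 2 can be generated efficiently. Generating and verifying it would distinguish $\mathcal G(N,1/2)$ from $\mathcal G(N,1/2,L')$ with advantage $1-o(1)$ for all $L'\ge L$, violating Conjecture 1.1.

**Step 4. Sampling from the clique.** Fix an accepted graph with an $L$-clique $Q$, together with its certificate. Choose $j$ uniformly, and let $Z=|\iota_j^{-1}(Q)|$. Summing (2) over all types and all tuples in $Q$ gives
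$$\mathbb E[(Z)_s]=(1+o(1))(L)_s\,\rho_s=(1+o(1))\lambda^s.$$
Thus $\operatorname{Var}Z=o(\lambda^2)$. For some $\xi=o(1)$, the event $Z\ge(1-\xi)\lambda$ therefore has probability $1-o(1)$.

Condition on this event, and let $(Y,B^*)$ be the restriction of $(X_j,B_j)$ to a uniform $K$-subset of $\iota_j^{-1}(Q)$. A uniform $s$-tuple in $Y$ is a uniform $s$-tuple in $\iota_j^{-1}(Q)$. So it has type $\tau$ with probability at most
$$(1+o(1))\lambda^{-s}\sum_{u}F(u,\tau)\le(1+o(1))\pi(\tau)+O(n^{-2}),$$
where $u$ ranges over the $s$-tuples in $Q$ and the inequality uses (2). □

**Corollary 5.4.** *In the setting of Theorem 5.3, suppose that every $K$-set in every member of $\mathcal A_n$ spans at least $\beta\binom K2$ non-edges, where $\beta=\beta(n)>0$. Then*
$$\mathbb E|G\setminus X|\ge(1-o(1))\beta pM.$$
*In particular, under $\mathsf{coPC}(p)$, every random member $X$ of $\mathcal A_n$ has $\eta_p(X)\ge(1-o(1))\beta$. For a $k$-refutation, both conclusions hold with $1/k$ in place of $\beta$.*

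*Proof.* The number of non-edges is an integer, so we may assume $\beta\ge1/\binom K2\ge1/n$. Summing Item 2 of Theorem 5.3 over the types of non-adjacent pairs gives
$$\beta\le(1+o(1))\frac{\mathbb E|G\setminus X|}{pM}+O(n^{-2}).$$
The second claim follows by using the coupling of Lemma 5.1. For the last claim, take $K=k\lfloor n^{\alpha/2}\rfloor\le n^{1/2-\alpha/2}$. Fact 3.1 then gives $\beta=(1-o(1))/k$. □

**Remark 5.5.** For random 3SAT, nondeterminism beats the known refutation algorithms [FKO06], and something similar could conceivably happen for cliques. The exponent $1/2$ entered our reduction only through the choice of $L$. If Conjecture 1.2 holds with some $\kappa>0$ in place of the exponent $1/2$, then taking $L=\lceil N^{\kappa-\alpha/4}\rceil$ gives the same conclusions for $k,K\le n^{\kappa-\alpha}$.

## 6 The Structure of Optimal Refutations

**Theorem 6.1.** *For every $\delta>0$, there is $\varepsilon\in(0,1)$ with the following property. Assume $\mathsf{coPC}(p)$, and let $\mathcal A$ be a $k$-refutation. For infinitely many $n$, let $X$ be a random member of $\mathcal A_n$ with $\eta_p(X)\le(1+\varepsilon)/k$. Then, for all large such $n$, the support of $X$ contains a $\delta$-close graph.*

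We need two combinatorial lemmas. The first uses the greedy partition from Füredi's proof of the stability theorem [Für15].

**Lemma 6.2.** *Let $Y$ be a graph on $K=k\Delta$ vertices with $\omega(Y)\le k$, where $\Delta$ is an integer. Write the number of ordered non-adjacent pairs, including the pairs $(v,v)$, as $(1+\zeta)K\Delta$. Then $\zeta\ge0$. Moreover, for every vertex set $B$, the number of independent $3$-tuples whose first vertex lies in $B$ is at least*
$$K\Delta^2\big(|B|/K-2\sqrt\zeta-3\zeta-3/\Delta\big).$$

*Proof.* Start with $R_1=V(Y)$. Choose $v_i\in R_i$ with the fewest non-neighbors in $R_i$, counting $v_i$ itself. Let $P_i$ be the set of these non-neighbors, and put $R_{i+1}=R_i\setminus P_i$. The $v_i$ form a clique, so this yields a partition $P_1,\dots,P_k$, possibly with empty parts.

Let $\ell_i=|P_i|$. Let $e_i$ count the ordered adjacent pairs in $P_i$, and let $c_i$ count the non-adjacent pairs in $P_i\times R_{i+1}$. Every vertex of $P_i$ has at least $\ell_i$ non-neighbors in $R_i$, so $c_i\ge e_i$. Therefore
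$$(1+\zeta)K\Delta=\sum_i(\ell_i^2-e_i+2c_i)\ge K\Delta+\sum_i(\ell_i-\Delta)^2+\sum_ie_i.$$
It follows that $\zeta\ge0$, that $\sum_ie_i\le\zeta K\Delta$, and, by Cauchy–Schwarz, that $\sum_i|\ell_i-\Delta|\le\sqrt\zeta K$.

Choose $P_i'\subseteq P_i$ of size $\ell_i'=\min\{\ell_i,\Delta\}$. Then $\sum_i(\ell_i-\ell_i')=\sum_i(\Delta-\ell_i')\le\frac12\sqrt\zeta K$. Allowing repetitions, the number of ordered triples that lie in one $P_i'$ and start in $B$ is
$$\sum_i|B\cap P_i'|(\ell_i')^2\ge\Delta^2\sum_i|B\cap P_i'|-2\Delta^2\sum_i(\Delta-\ell_i')\ge\Delta^2\big(|B|-2\sqrt\zeta K\big).$$
At most $3\Delta\sum_ie_i\le3\zeta K\Delta^2$ of these triples contain an edge, and at most $3K\Delta$ repeat a vertex. □

For the second lemma, let $X$ be a graph on $[n]$. Let $w_{uv}\in[0,1]$ be symmetric weights that vanish on the diagonal and on the edges of $X$. Write $w(v,U)=\sum_{u\in U}w_{vu}$ and $m=n/k$, and define
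$$d(v)=\frac1m\sum_uw_{vu},\qquad t(v)=\frac1{m^2}\sum_{u,u'}w_{vu}w_{vu'}w_{uu'}.$$

**Lemma 6.3.** *Let $\theta\in(0,1/2)$, and let $m$ be sufficiently large in terms of $\theta$. If the average of $|d(v)-1|+(1-t(v))_+$ over all vertices is at most $\theta^2$, then $X$ is $17\sqrt\theta$-close.*

*Proof.* Call $v$ *good* if $|d(v)-1|+(1-t(v))_+\le\theta$. At most $\theta n$ vertices are not good. Let $\Phi(S)=\sum_{u,u'\in S}(1-w_{uu'})$. This is at least the number of edges of $X$ inside $S$.

We claim that, for every good $v$ and every vertex set $U$, there is a set $S$ with
$$\Phi(S)\le8\theta m^2,\qquad|S|\ge(1-2\theta)m,\qquad|S\setminus U|\ge(1-2\theta)m-w(v,U).\tag{3}$$
Include each $u$ in $S$ independently with probability $w_{vu}$. Then
$$\mathbb E\,\Phi(S)\le m^2\big(d(v)^2-t(v)\big)+md(v)\le4\theta m^2,$$
so the first condition holds with probability at least $1/2$. By Chebyshev's inequality, the other two fail with probability $O(1/\theta^2m)$. This proves the claim.

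We choose such sets one at a time. Suppose that $S_1,\dots,S_j$ have been chosen, where $j<k$. Let $U$ be their union, let $\overline U=[n]\setminus U$, and let $P_i=S_i\setminus(S_1\cup\dots\cup S_{i-1})$. For $u\in P_i$,
$$w(u,\overline U)\le md(u)-w(u,S_i)=m(d(u)-1)+(m-|S_i|)+\sum_{u'\in S_i}(1-w_{uu'}).$$
Summing over $u\in U$, the total weight between $U$ and $\overline U$ is at most
$$\theta^2mn+2\theta mn+8\theta km^2\le11\theta mn.$$

If $|\overline U|<2\sqrt\theta n$, stop. Otherwise, $\overline U$ contains at least $\sqrt\theta n$ good vertices, and one of them has $w(v,U)\le11\sqrt\theta m$. Applying (3) to this vertex gives a set $S_{j+1}$ that covers at least $(1-13\sqrt\theta)m$ new vertices.

After at most $k$ steps, at most $13\sqrt\theta n$ vertices remain uncovered. Give color $i$ to $P_i$, and color the uncovered vertices at random. The expected number of monochromatic edges is at most $8\theta km^2+13\sqrt\theta n^2/k$ if we charge each edge inside $P_i$ to $\Phi(S_i)$ once. Each such edge contributes $2$ to $\Phi(S_i)$, so the expectation is in fact at most $(4\theta+13\sqrt\theta)n^2/k\le17\sqrt\theta n^2/k$. □

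*Proof of Theorem 6.1.* The constants hidden in $O(\sqrt\varepsilon)$ and $O(\varepsilon^{1/4})$ below are absolute. Take the coupling and the weights $w$ from Lemma 5.1. Mark the vertices in
$$B=\{v:t(v)<1-\varepsilon^{1/4}\},$$
and let $b=\mathbb E|B|/n$. Apply Theorem 5.3, with $\alpha/2$ in place of $\alpha$, to $K=k\Delta$ and $\Delta=\lfloor n^{\alpha/2}\rfloor$. This gives $(Y,B^*)$. Let $\zeta$ be the parameter of $Y$ in Lemma 6.2.

We use the three tuple lengths in turn.

- For $s=1$, the bound on unmarked vertices gives $\mathbb E|B^*|/K\ge b-o(1)$.
- For $s=2$, the bound on non-adjacent pairs gives $\mathbb E\zeta\le k\eta_p(X)-1+o(1)\le\varepsilon+o(1)$.
- For $s=3$, consider the types of independent tuples whose first vertex is marked. A triangle of $G$ is independent in $X$ exactly when it is a triangle of $G\setminus X$. Since $B$ is determined by $X$, Item 2 of Lemma 5.1 shows that the total $\pi$-mass of these types is
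$$\frac{m^2}{(n)_3}\,\mathbb E\sum_{v\in B}t(v)\le\frac{(1+o(1))(1-\varepsilon^{1/4})b}{k^2}.$$

By Lemma 6.2, Jensen's inequality and the first two bounds, these types occur in $(Y,B^*)$ with probability at least $(b-O(\sqrt\varepsilon)-o(1))/k^2$. As $k^2n^{-2}=o(1)$, comparison with the third bound gives
$$b-O(\sqrt\varepsilon)\le(1-\varepsilon^{1/4})b+o(1).$$
Hence $b=O(\varepsilon^{1/4})$ for large $n$.

For a uniform vertex $v$, it follows that $\mathbb E(1-t(v))_+\le\varepsilon^{1/4}+b=O(\varepsilon^{1/4})$. Since $t(v)\le d(v)^2$, we have $(1-d(v))_+\le(1-t(v))_+$. Also, $\mathbb E\,d(v)\le k\eta_p(X)\le1+\varepsilon$. Thus
$$\mathbb E|d(v)-1|=\mathbb E[d(v)-1]+2\,\mathbb E(1-d(v))_+=O(\varepsilon^{1/4}).$$
Some outcome of $X$ therefore satisfies the hypothesis of Lemma 6.3, with $\theta^2$ a constant multiple of $\varepsilon^{1/4}$. For small enough $\varepsilon$, this outcome is $\delta$-close. □

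## 7 The Lower Tail of the Theta Function

*Proof of Theorem 1.5.* A fixed coloring shows that both probabilities are at least $(1-q)^{M/k}$. It remains to bound $\mu_q(\mathcal S)$ for $\mathcal S=\{X:\chi_v(X)\le k\}$.

Let $X$ be $\mathcal G(n,q)$ conditioned on $\mathcal S$. Couple it with $G\sim\mathcal G(n,p)$ as in Lemma 5.1, for a constant $p<q$. Let $W$ be the Gram matrix of a vector $k$-coloring of $X$, and let $A$ be the adjacency matrix of $G$. Since $W$ is positive semidefinite with trace $n$,
$$\langle A,W\rangle\ge\langle A-pJ,W\rangle\ge-n\|A-pJ\|.$$
The entries of $W$ are at most $-1/(k-1)$ on $G\cap X$ and at most $1$ elsewhere. Hence
$$\langle A,W\rangle\le\frac{2\,(k|G\setminus X|-|G|)}{k-1}.$$
Taking expectations and using Fact 3.3 gives $\eta_p(X)\ge1/k-O(1/(p\sqrt n))$. By Lemma 5.2,
$$\log\frac1{\mu_q(\mathcal S)}\ge\mathrm{KL}(p\|q)\,\frac Mk\left(1-O\!\left(\frac k{p\sqrt n}\right)\right).$$
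The second claim follows by taking $p=q/2$. The first follows because $\mathrm{KL}(p\|q)\to\log\frac1{1-q}$ as $p\to0$. □

## 8 Counting Certifiable Extractors

*Proof of Theorem 1.7.* Associate with $f\in\mathcal F_n$ the graph $\{uv:u<v,\ f(u,v)=1\}$. These graphs form a certifiable family $\mathcal A$, and so do their complements.

Let $r=\lfloor n^{\alpha/2}\rfloor$. Sort any set of $rK$ vertices and cut it into $r$ consecutive blocks of size $K$. The pairs between two blocks form a $K\times K$ submatrix of $f$ above the diagonal. So edges and non-edges each make up at least a $(1-1/r)(1/2-\varepsilon)$ fraction of the pairs in the set.

Let $X$ be uniform in $\mathcal A_n$. Apply Corollary 5.4 to $X$ and to its complement, whose conditional probabilities are $1-x_e$. For a uniform pair $e$, this gives
$$\mathbb E\Big(1-\frac{x_e}p\Big)_+\ge\frac12-\varepsilon-o(1),\qquad\mathbb E\Big(1-\frac{1-x_e}p\Big)_+\ge\frac12-\varepsilon-o(1).\tag{4}$$
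By the chain rule, $\log_2|\mathcal A_n|=M\,\mathbb E\,h(x_e)$.

For $p=1/2$, adding the inequalities in (4) gives $\mathbb E\min\{x_e,1-x_e\}\le\varepsilon+o(1)$. By concavity, $\mathbb E\,h(x_e)\le h(\varepsilon)+o(1)$.

For $p<1/2$, they give $\Pr[p\le x_e\le1-p]\le2\varepsilon+o(1)$. Hence $\mathbb E\,h(x_e)\le2\varepsilon+h(p)+o(1)$, and we let $p\to0$.

The same bounds hold below the diagonal, and the diagonal holds only $n$ bits. This proves both upper bounds.

For tightness, fix $\varepsilon'<\varepsilon$. Label each entry independently by $0$, $1$ or $*$, with probabilities $1/2-\varepsilon'$, $1/2-\varepsilon'$ and $2\varepsilon'$. Except with probability $2n^{2K}\exp(-2(\varepsilon-\varepsilon')^2K^2)=o(1)$, every $K\times K$ submatrix has at least a $1/2-\varepsilon$ fraction of zeros and of ones. Fix such a labeling with $(2\varepsilon'-o(1))n^2$ stars. Every way of filling in the stars gives an extractor, and a circuit can recognize these matrices. Now let $\varepsilon'\to\varepsilon$ slowly. □

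## 9 Putting It All Together

*Proof of Theorem 1.3.* **1 ⇒ 2.** We may restrict to those $n$ with $\mathcal A_n\ne\emptyset$. Let $X$ be $\mathcal G(n,q)$ conditioned on $\mathcal A_n$. For every constant $p<q$, Corollary 5.4 gives $\eta_p(X)\ge(1-o(1))/k$. By Lemma 5.2,
$$\mu_q(\mathcal A_n)\le\exp\big(-(1-o(1))\,\mathrm{KL}(p\|q)\,M/k\big).\tag{5}$$
Letting $p\to0$ proves Item 2.

**1 ⇒ 3.** Take $\varepsilon$ from Theorem 6.1, and choose $p<q$ with $\log\frac1{1-q}\le(1+\varepsilon/3)\mathrm{KL}(p\|q)$. Suppose that, for infinitely many $n$, the $\delta$-far members of $\mathcal A_n$ have measure greater than $(1-q)^{(1+\varepsilon/3)M/k}$. Let $X$ be $\mathcal G(n,q)$ conditioned on these members. By Lemma 5.2,
$$\eta_p(X)\le(1+\varepsilon/3)^2/k\le(1+\varepsilon)/k.$$
Theorem 6.1 finds a $\delta$-close graph in the support of $X$, a contradiction.

**2 ⇒ 1.** Take $q=p$.

**3 ⇒ 1.** Let $k=\lfloor n^{1/2-\alpha}\rfloor$. For large $n$, every $k$-coloring has at least $n^2/3k$ monochromatic pairs. By the Chernoff bound, $\mathcal G(n,p)$ is $(p/6)$-close with probability at most $k^n\exp(-pn^2/24k)=o(1)$. Item 3 with $q=p$ and $\delta=p/6$ then gives $\mu_p(\mathcal A_n)=o(1)$ for every $k$-refutation. □

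*Proof of Theorem 1.4.* For the forward direction of Item 1, combine Corollary 5.4 at $p=1/2$ with Item 2 of Lemma 5.2. The converse is immediate. Item 2 is (5) with $q=1/2$, whose proof uses only $\mathsf{coPC}(p)$. □

*Proof of Theorem 1.6.* The possible outputs of the algorithm form a $k$-refutation, with the input and the coins serving as the certificate. Let $X$ be the output on $G\sim\mathcal G(n,1/2)$. The alternative hypothesis of Theorem 5.3 holds, so Corollary 5.4 gives $\mathbb E|G\setminus X|\ge(1-o(1))M/2k$. □

## References

[AKS98] N. Alon, M. Krivelevich, and B. Sudakov. "Finding a large hidden clique in a random graph". *Random Struct. Algorithms* (1998).

[BHKKMP19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. "A nearly tight sum-of-squares lower bound for the planted clique problem". *SIAM J. Comput.* (2019).

[Bou05] J. Bourgain. "More on the sum-product phenomenon in prime fields and its applications". *Int. J. Number Theory* (2005).

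[BS20] J. Balogh and W. Samotij. "An efficient container lemma". *Discrete Analysis* (2020).

[CO05] A. Coja-Oghlan. "The Lovász number of random graphs". *Combin. Probab. Comput.* (2005).

[CZ19] E. Chattopadhyay and D. Zuckerman. "Explicit two-source extractors and resilient functions". *Ann. of Math.* (2019).

[EKR76] P. Erdős, D. Kleitman, and B. Rothschild. "Asymptotic enumeration of $K_n$-free graphs". *Colloquio Internazionale sulle Teorie Combinatorie* (1976).

[FK03] U. Feige and R. Krauthgamer. "The probable value of the Lovász–Schrijver relaxations for maximum independent set". *SIAM J. Comput.* (2003).

[FKO06] U. Feige, J. H. Kim, and E. Ofek. "Witnesses for non-satisfiability of dense random 3CNF formulas". *FOCS* (2006).

[Für15] Z. Füredi. "A proof of the stability of extremal graphs, Simonovits' stability from Szemerédi's regularity". *J. Combin. Theory Ser. B* (2015).

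[HS24] S. Hirahara and N. Shimizu. "Planted clique conjectures are equivalent". ECCC Report No. 58 (2024).

[Jer92] M. Jerrum. "Large cliques elude the Metropolis process". *Random Struct. Algorithms* (1992).

[KMS98] D. Karger, R. Motwani, and M. Sudan. "Approximate graph coloring by semidefinite programming". *J. ACM* (1998).

[KPR87] P. Kolaitis, H. Prömel, and B. Rothschild. "$K_{l+1}$-free graphs: asymptotic structure and a 0-1 law". *Trans. Amer. Math. Soc.* (1987).

[KS23] G. Kozma and W. Samotij. "Lower tails via relative entropy". *Ann. Probab.* (2023).

[Kuč95] L. Kučera. "Expected complexity of graph partitioning problems". *Discrete Appl. Math.* (1995).

[Mar86] K. Marton. "A simple proof of the blowing-up lemma". *IEEE Trans. Inf. Theory* (1986).

[MNS14] F. Mousset, R. Nenadov, and A. Steger. "On the number of graphs without large cliques". *SIAM J. Discrete Math.* (2014).

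[MPW15] R. Meka, A. Potechin, and A. Wigderson. "Sum-of-squares lower bounds for planted clique". *STOC* (2015).

[NR25] A. Nagda and P. Raghavendra. "On optimal distinguishers for Planted Clique". arXiv:2505.01990 (2025).

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press (2014).

[PX26] A. Potechin and J. Xu. "Sharp Lovász-theta bounds on random graphs". arXiv:2609.30064 (2026).

[RR97] A. Razborov and S. Rudich. "Natural proofs". *J. Comput. Syst. Sci.* (1997).

[Rud97] S. Rudich. "Super-bits, demi-bits, and NP/qpoly-natural proofs". *RANDOM* (1997).

[Tal95] M. Talagrand. "Concentration of measure and isoperimetric inequalities in product spaces". *Publ. Math. IHÉS* (1995).

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).
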